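# Per-class delay guarantees in a multi-class queue with arbitrary arrivals: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract** In a multi-class $M/G/1$ queue, the adaptive $c\mu$ rule of Li and Neely meets all feasible average delay targets without knowing any statistics. We ask what can be guaranteed when arrivals to a slotted single-server queue with $N$ classes are arbitrary, and the targets are feasible only in hindsight. For divisible work and any budgets on the total delay of each class, we give an online policy that exceeds the budgets by a factor $O(\sqrt N)$. No policy does better in order, even with randomization and equal budgets. Policies that fix a priority order before each busy period lose a factor $\Omega(N)$. For indivisible unit jobs and equally weighted classes, the optimal competitive ratio for the $\ell_p$ norm of the per-class total delays is $\Theta(N^{(1-1/p)/2})$, for each fixed $p\in(1,\infty]$.

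**Keywords** Multi-class queues · $c\mu$ rule · Delay constraints · Delay fairness · Competitive analysis · Conservation laws

## 1 Introduction

A work-conserving server cannot change the total amount of unfinished work in a queue. It can only decide which classes hold that work. Under Poisson arrivals the resulting tradeoff is described by a polymatroid [10], and convex costs can be optimized over it adaptively [8]. Li and Neely [12] meet any feasible vector of average delay targets by ranking the classes, once per busy period, according to accumulated delay debts. Their rule uses no arrival rates or job size statistics, so it can be run on any arrival sequence. This raises a question: if the targets could have been met in hindsight, how closely can this rule, or any online rule, meet them?

We consider a slotted queue with $N$ classes and arbitrary arrivals, and study three problems.

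1. Finding the loss that no online policy can avoid, and the loss caused by fixing priorities over a busy period.
2. Minimizing the $\ell_p$ norm of the per-class total delays, for unit jobs served without preemption.
3. Meeting a separate delay budget in each class, for divisible work.

Simple policies lose a factor $N^{1-1/p}$ in the second problem and $N$ in the third. Our main result is that the optimal worst-case loss has the order of the square root of these factors. In particular, it is $\Theta(\sqrt N)$ for the sum of squared delays, the equal-weight analogue of the delay proportional fairness of [12]. Our policies are deterministic, and their guarantees hold at every horizon. For unit jobs with unequal budgets, the $O(\sqrt N)$ bound holds up to an additive $\ln N$ in each time-average queue length. The main difficulty is that backlog can be shifted onto a class only when that class has arrivals, so a class may be left holding work long after its debt has become too large.

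The closest earlier work is that of Fleischer and Koga [11]. They show that the optimal ratio for the maximum *queue length* is $\Theta(\log N)$ (see also [7]), and they also pose a delay-balancing problem. We cite that part from memory: it is the case $p=\infty$ of our second problem, with a logarithmic lower bound. We know of no earlier polynomial lower bound or $o(N)$ upper bound for that case, and no earlier treatment of unequal budgets or of $1<p<\infty$. Related min–max problems have logarithmic or polylogarithmic ratios, including load balancing [4, 5] and paging [9]. A ratio of $\Theta(\sqrt N)$ does arise in balancing the peak load of temporary tasks [2, 3]. The model there is different, but our threshold that singles out at most $\sqrt N$ classes follows the Robin Hood algorithm of [3]. Freezing a backlog with a unit-rate stream is a standard device in flow time lower bounds, for example [6]. Neely [13] analyzes drift policies under arbitrary arrivals against a benchmark with bounded lookahead, whereas our benchmark knows the whole input.

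Section 2 gives the model and Section 3 two basic lemmas. Sections 4–6 treat the three problems, and Section 7 contains the proofs.

## 2 Queueing model

There are $N\ge2$ classes and the queue starts empty. At the beginning of each slot $t=1,2,\dots$, an arbitrary amount of work arrives in each class. The server then performs at most one unit of work. In the *unit-job model*, arrivals are integers and the server handles one whole job at a time. In the *divisible model*, arrivals are real and the server may split a slot among classes.

Let $Q_n(t)$ be the class $n$ work left at the end of slot $t$. The total delay of class $n$ up to slot $T$ is
$$C_n(T)=\sum_{t=1}^T Q_n(t).$$
For unit jobs this is the sum of the queueing delays accrued in the class. For a set $U$ of classes, write $Q_U=\sum_{n\in U}Q_n$, and similarly for other quantities. Given $p\in(1,\infty]$ or budgets $D_1,\dots,D_N>0$, we use the costs
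$$F_p(C)=\Big(\frac1N\sum_n C_n^p\Big)^{1/p},\qquad F_\infty(C)=\max_n C_n,\qquad G(C)=\max_n\frac{C_n}{D_n}.$$
A class that sends $A_n$ units of work and asks for average delay $d_n$ has budget $D_n=A_nd_n$.

Let $\mathrm{OPT}(T)$ be the least cost of $C(T)$ over all schedules for the given input. An *online* policy sees only past and present arrivals. It is *$\alpha$-competitive* if its expected cost is at most $\alpha\,\mathrm{OPT}(T)$ for every input and every $T$. Under $G$, such a policy meets the budgets $\alpha D_n$ (in expectation, if it is randomized) whenever the budgets $D_n$ are feasible in hindsight.

Stars denote quantities of an offline schedule. Any schedule can be made work conserving without increasing any $Q_n(t)$, so we take offline schedules to be work conserving. All work-conserving schedules have the same total backlog, denoted $V(t)$.

## 3 Preliminaries

Our comparisons with offline schedules use a sample-path conservation law.

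**Lemma 1** *Suppose that in every slot of $(\sigma,t]$ a policy performs one unit of work, all of which arrived after slot $\sigma$ in classes of $U$. Then the work of $U$ that arrived in $(\sigma,t]$ and is unfinished after slot $t$ is at most $Q_U^*(t)$, for every offline schedule.*

*Proof* This amount equals the arrivals of $U$ in $(\sigma,t]$ minus $t-\sigma$. No schedule serves more than $t-\sigma$ in these slots. $\square$

If $D_1\le\dots\le D_N$, Lemma 1 shows that static priority in this order gives $C_n\le\sum_{m\le n}C_m^*$. It is therefore $N$-competitive for $G$. Every work-conserving policy is $N^{1-1/p}$-competitive for $F_p$, because $\sum_nC_n=\sum_nC_n^*$.

The value $\mathrm{OPT}(t)$ is nondecreasing and can be computed once the arrivals of slot $t$ are known. For $\kappa=2^i$, $i\in\mathbb Z$, the *phase of scale $\kappa$* consists of the slots with $\kappa/2<\mathrm{OPT}(t)\le\kappa$. Before the first phase, our policies serve all work on arrival at no cost. In the first slot of a phase we have $V(t)>0$, since $\mathrm{OPT}$ has just increased.

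**Lemma 2** *If the delays accrued in each phase of scale $\kappa$, cut off at any horizon, have cost at most $\alpha\kappa$, then the policy is $4\alpha$-competitive.*

*Proof* The costs are norms, and the scales of the phases up to slot $T$ sum to at most $4\,\mathrm{OPT}(T)$. $\square$

When analyzing a phase, we compare with a schedule that is optimal for its last slot, or for the horizon if that comes first. Its delay vector $C^*$ has cost at most $\kappa$.

## 4 First problem: Limits on online policies

**Theorem 1 (Proof in Section 7.1)** *In both models, every randomized online policy has competitive ratio at least $\frac18N^{(1-1/p)/2}$ for $F_p$. For $F_\infty$, and hence for $G$ with equal budgets, the ratio is at least $(\sqrt N-1)/2$.*

These bounds hold even if the policy is told the horizon, the number of jobs in each class, and a feasible target cost, and is measured against that target.

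**Theorem 2 (Proof in Section 7.1)** *Suppose a policy picks a strict priority order, possibly at random, before each busy period and keeps it until the queue empties. Then its competitive ratio for $F_\infty$ is at least $(N-1)/2$.*

The adaptive $c\mu$ rules of [12] have this form. In the worst case, they gain at most a factor of two over static priority.

## 5 Second problem: Delay fairness for unit jobs

### 5.1 The control policy

The policy keeps a stack of height $R_n$ for each class and one shared express queue of length $X$. It also keeps debts $Z_n$, a set $P$ of *protected* classes, and a *floor* $f$. Phases are defined by the cost $F_p$.

**Express Longest-Queue-First Policy (ExpressLQF):**

- At the start of a phase of scale $\kappa$, push every express job onto the stack of its class. Set $P=\emptyset$, $f=\infty$, and $Z_n=0$ for all $n$.
- In each slot, take the arrivals one at a time. A class $n$ job joins the express queue if $n\in P$ and $R_n\ge f$. Otherwise it is pushed onto stack $n$.
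- Serve an express job if there is one. Otherwise serve the top job of a tallest nonempty stack $m$, breaking ties in favor of $P$, and then set $f\leftarrow\min(f,R_m)$.
- Add $R_n$ to $Z_n$ for each $n$, and put $n$ in $P$ if $Z_n\ge\kappa\sqrt N$.

**Theorem 3 (Proof in Section 7.2)** *In the unit-job model, ExpressLQF is $c_pN^{(1-1/p)/2}$-competitive for $F_p$, where $c_p=268\,(2p/(p-1))^{1/p}$ for $1<p<\infty$ and $c_\infty=268$.*

### 5.2 Construction of the ExpressLQF policy

Serving the tallest stack spreads the backlog, which limits the harm if arrivals freeze it in place. It does not stop one class from being delayed a little on many occasions. The express queue corrects this, and it is inexpensive because at most $\sqrt N$ classes use it in a phase.

The floor handles busy periods that span many phases. Without it, each phase could exempt another $\sqrt N$ classes from sharing an old backlog. With it, a protected class must first fill the stack positions at which no job has been served in the current phase.

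## 6 Third problem: Arbitrary per-class delay budgets

### 6.1 The control policy

We now use the divisible model, with phases defined by $G$. For each class $n$ and integer $j$, let
$$b_n=\sqrt N\,D_n,\qquad \gamma_j=7+2^{-j}\sum_mD_m\min\{1,(2^j/b_m)^{3/2}\}.$$

The policy stores work as a density on the half-line $\ell>0$, whose points we call *shelves*. All densities are step functions, constant on intervals of the form $(a,b]$. Each class has a current integer *label* $j_n$, and work is stamped with this label on arrival. There is again a floor $f$. Two limits are enforced:

- On every shelf, class $n$ has density at most $b_n^{3/2}$.
- On every shelf above $f$, the work stamped $j$ has total density at most $2^{3j/2}$.

**Shelf Policy (ShelfFit):**

- At the start of a phase of scale $\kappa$, set $f=\infty$, $j_n=\lceil\log_2(ND_n)\rceil$, and $Z_n=0$. Stored work stays in place.
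- In each slot, take the classes in turn. Place the new work of class $n$ by filling all the room that the limits leave it on $(0,\ell]$, for the smallest sufficient $\ell$.
- Let the *cut* $\tau(t)$ be the smallest $\ell\ge0$ with at most one unit of work above it. Serve all work above the cut, and set $f\leftarrow\min(f,\tau(t))$.
- Add to $Z_n$ the amount of class $n$ work that is stamped $j_n$ and lies above $f$. If $Z_n\ge2\kappa\gamma_{j_n}D_n$, lower $j_n$ by one and reset $Z_n$ to zero.

Whenever the floor falls, everything above it is served. Thus the limits remain valid, and all work above the floor arrived in the current phase.

**Theorem 4 (Proof in Section 7.3)** *There is an absolute constant $c$ such that, in the divisible model and for all budgets, ShelfFit is $c\sqrt N$-competitive for $G$.*

**Corollary 1 (Proof in Section 7.4)** *In the unit-job model, for all budgets, a deterministic online policy satisfies*
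$$C_n(T)\le c\sqrt N\,\mathrm{OPT}(T)\,D_n+T\ln N\quad\text{for all } n \text{ and } T.$$

To compare with [12], suppose class $n$ work has a known long-run arrival rate $\lambda_n>0$, and define $\overline W_n=\limsup_TC_n(T)/(\lambda_nT)$. Suppose some offline schedule has $\overline W_n\le d_n$ for all $n$. With $D_n=\lambda_nd_n$ we get $\limsup_T\mathrm{OPT}(T)/T\le1$, so ShelfFit achieves $\overline W_n\le c\sqrt N d_n$. For unit jobs, the term $(\ln N)/\lambda_n$ is added.

### 6.2 Construction of the ShelfFit policy

With unequal budgets, a class with a large budget cannot be given strict priority over classes with tiny budgets. We therefore replace the express queue by a sequence of labels. Lower labels receive less room, so their work sits higher and is served sooner. The allowances $\gamma_j$ keep the total budget at labels $j$ and below within $2^{j+1}$.

The exponent $3/2$ serves two purposes. Because it exceeds $1$, the allowances used by one class sum to $O(\sqrt N)$. Because it is below $2$, each change of label adds only $O(N^{1/3})$ to the ratio. Together these facts avoid an extra logarithmic factor.

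## 7 Proofs

### 7.1 Proofs of Theorems 1 and 2

Let $H=\{h_1,\dots,h_k\}$ be a set of classes and let $m\notin H$. An *episode of length $M>k$* has three parts.

1. In slot $i=1,\dots,k$, one job of class $m$ and one of class $h_i$ arrive. We call this the *opening*.
2. In each of the next $M-k$ slots, one job arrives. These jobs all belong to $h_1$ in an *$H$-episode*, and to $m$ in an *$m$-episode*.
3. There follow $k$ slots without arrivals.

In an $H$-episode, an offline schedule can serve $H$ on arrival and hold the jobs of $m$ until the third part. This costs $kM$ in class $m$ and nothing elsewhere. In an $m$-episode, it can serve $m$ on arrival, at cost $M$ in each class of $H$. It ends empty in both cases.

Any policy has $Q_m+Q_H\ge k$ after the opening. During the second part, $Q_H$ cannot decrease in an $H$-episode, and $Q_m$ cannot decrease in an $m$-episode.

For Theorem 1, put $q=1/p$ and $k=\lfloor\sqrt N\rfloor$. Take a large integer $L$ and let $L'=\lfloor kL(N/k)^q\rfloor$. Run an opening for each $m\notin H$ in turn. If $\mathbb E[Q_m]\ge k/2$ at its end, complete an $m$-episode of length $L'$ and stop. Otherwise complete an $H$-episode of length $L$ and continue. The choices depend only on expectations, so the input is deterministic.

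Offline, each class outside $H$ pays at most $kL$ and each class in $H$ pays at most $L'$. Hence $\mathrm{OPT}\le2^qkL$. By convexity, $\mathbb E[F_p(C)]\ge F_p(\mathbb E[C])$. The latter is at least
$$N^{-q}\,\frac{k(L'-k)}2\qquad\text{or}\qquad\Big(\frac kN\Big)^q\,\frac{(N-k)(L-k)}2,$$
according as an $m$-episode occurs or not. Letting $L\to\infty$ bounds the ratio below by
$$2^{-1-q}\min\big\{k^{1-q},\ (1-k/N)(N/k)^{1-q}\big\}.$$
The first claim follows from $\sqrt N/2\le k\le\min(\sqrt N,N/2)$. The second follows on setting $q=0$.

The target $2^qkL$ is fixed in advance. Appending isolated jobs and empty slots also fixes the job counts and the horizon, at no offline cost. $\square$

For Theorem 2, consider the order chosen for the first busy period. Some class $m$ has at least $(N-1)/2$ classes ahead of it in expectation. Run an $m$-episode of length $M$, with $H$ consisting of all other classes. After the opening, $Q_m$ equals the number of classes ahead of $m$. Thus $\mathbb E[C_m]\ge(M-N+1)(N-1)/2$, while $\mathrm{OPT}\le M$. Let $M\to\infty$. $\square$

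### 7.2 Proof of Theorem 3

Fix a phase and let $P$ be its final protected set. State variables at time $t$ are taken at the end of slot $t$. Summing over the phase gives $\sum_tV(t)\le\sum_nC_n^*\le N\kappa$. Hence $|P|\le\sqrt N$, and the same holds in every phase.

For an integer $k\ge1$, call a job *$k$-high* if it is in the express queue or at a stack position above $k$. The policy serves a $k$-high job whenever one exists, and a job that is not $k$-high never becomes so.

The *$k$-run at $t$* is the longest, possibly empty, interval $(\sigma,t]$ in each slot of which a $k$-high job is served. Let $S_t(k)$ be the set of classes with a job that arrived in this run and was $k$-high on arrival. No $k$-high job is present after slot $\sigma$, so Lemma 1 applies to every $U\supseteq S_t(k)$. In particular,
$$X(t)+\sum_n(R_n(t)-k)^+\le Q^*_{S_t(k)}(t).\tag{1}$$
Let $B_t(k)=\{m:R_m(t)\ge k\}$, so that $|B_t(k)|\le V(t)/k$.

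**Lemma 3** *There is a set $\Phi\supseteq P$ with $|\Phi|\le5\sqrt N$ such that $S_t(k)\subseteq B_t(k)\cup\Phi$ whenever $t$ is in the phase and $|B_t(k)|\le3\sqrt N$.*

*Proof* During a $k$-run, a stack of height at least $k$ keeps height at least $k$. Consider a $k$-high arrival of class $m$ in the run. If it joined its stack, then $m\in B_t(k)$.

Suppose it joined the express queue in a phase that began after slot $\sigma$. Every earlier stack service in that phase left height at least $k$. Thus $R_m\ge f\ge k$ on arrival, and again $m\in B_t(k)$.

The only exceptions are therefore express arrivals in the phase containing $\sigma$. It follows that $|S_t(k)|\le|B_t(k)|+\sqrt N\le4\sqrt N$.

Let $t_0$ be the slot before the current phase. The sets $S_{t_0}(k)$, $k\ge1$, are nested. Let $\Phi$ be the union of $P$ and those among them that have at most $4\sqrt N$ elements. If $\sigma\ge t_0$, all exceptions lie in $P$. If $\sigma<t_0$, they lie in $S_{t_0}(k)$. This is a subset of $S_t(k)$, so it is small enough to be contained in $\Phi$. $\square$

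For $n\in P$, let $t_n$ be the slot in which $n$ becomes protected. Let $y_n$ be its delay from slot $t_n$, inclusive, to the end of the phase. Define $\Gamma(x)=\max_{|U|\le x}C_U^*$.

**Lemma 4** *For every nonempty $K\subseteq P$ and every $s\in[1,\sqrt N]$,*
$$\sum_{n\in K}y_n\le4\,\Gamma\big(5\sqrt N+11s|K|\big)+\frac{2|K|N\kappa}{s}.$$

*Proof* A stack is served in the first slot of the phase, so $f(t)$ is finite. Once $R_m\ge f$ holds, it holds for the rest of the phase, because $f$ never rises and serving stack $m$ makes $f\le R_m$.

For $n\in K$, split the slots $t\ge t_n$ into a *filling stage*, where $R_n(t)<f(t)$, and a subsequent *draining stage*. In the filling stage, stack $n$ has received all its arrivals in the phase and has not been served. Write $R_n=h_n+g_n$, where $h_n$ is its height at the start of the phase and $g_n$ counts these arrivals. In the draining stage, put $h_n=R_n$ and $g_n=0$. Set both to zero before $t_n$. Within each stage $h_n$ is nonincreasing.

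We build a set $U$, starting from $\Phi$.

*The terms $g_n$.* If $f(t)\le V(t)/s$, then each $g_n(t)\le V(t)/s$. In the other slots, $f(t)\ge1$ and $|B_t(f(t))|<s$. The sets $B_t(f(t))$ increase with $t$, so their union over these slots has fewer than $s$ classes. Add it to $U$. In such a slot, the $f(t)$-run contains the whole phase so far. Since $K\subseteq U$, Lemmas 1 and 3 give $\sum_{n\in K}g_n(t)\le Q_U^*(t)$. In every slot, therefore,
$$\sum_{n\in K}g_n(t)\le Q_U^*(t)+|K|V(t)/s.\tag{2}$$

*The terms $h_n$.* Call $h_n(t)$ *large* if it exceeds $V(t)/s$. Fix $n\in K$ and one of its stages.

While $h_n(t)\ge2$, the sets $B_t(\lfloor h_n(t)/2\rfloor)$ increase with $t$. Indeed, the threshold never rises, and a stack served in slot $t$ is left with height at least $h_n(t)-1$. When $h_n(t)$ is large, the set has fewer than $3s$ classes. Add the union of the sets from these slots to $U$.

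Next, consider the slots in which $h_n(t)=1$ is large, so that $V(t)<s$. If there are any, let $t'$ and $t''$ be the first and last. The offline schedule holds jobs of fewer than $s$ classes at $t'$. A class outside $P$ with an arrival in $(t',t'']$ still has a job at $t''$ under our policy, because its last job is never preferred to stack $n$. There are fewer than $s$ such classes. Add both groups to $U$. Then $Q_U^*(t)=V(t)$ on $[t',t'']$.

We have added fewer than $5s$ classes per stage, so $|U|\le5\sqrt N+11s|K|$.

Now fix $t$. If some large $h_n(t)$ equals $1$, the large values sum to at most $V(t)=Q_U^*(t)$. Otherwise let $h$ be the smallest large value, if there is one. Applying (1) and Lemma 3 with $k=\lfloor h/2\rfloor$ shows that the large values sum to at most $2Q_U^*(t)$. Thus
$$\sum_{n\in K}h_n(t)\le2Q_U^*(t)+|K|V(t)/s.\tag{3}$$

Finally, taking $k$ above every stack in (1) and Lemma 3 gives $X(t)\le Q_U^*(t)$. Add this to (2) and (3), and sum over the phase. $\square$

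To finish, measure delays in units of $\kappa$ and put $q=1/p$. Hölder's inequality gives $\Gamma(x)\le x^{1-q}N^q$. Let $y_{(i)}$ be the $i$th largest $y_n$, where $i\le|P|\le\sqrt N$. Apply Lemma 4 to the $i$ largest, with $s=\sqrt N(i/\sqrt N)^{q/2}$, and divide by $i$:
$$y_{(i)}\le\frac{20N^{(1+q)/2}}i+\frac{44N^qs^{1-q}}{i^q}+\frac{2N}s\le\frac{20N^{(1+q)/2}}i+46\sqrt N\Big(\frac{\sqrt N}i\Big)^{q(1+q)/2}.$$
For finite $p$,
$$\sum_ii^{-p}\le\frac1{1-q},\qquad\sum_{i\le\sqrt N}\Big(\frac{\sqrt N}i\Big)^{(1+q)/2}\le\frac{2\sqrt N}{1-q}.$$
Hence $\|y\|_p\le66\,(2/(1-q))^qN^{(1+q)/2}$. For $p=\infty$ the same bound is immediate.

The remaining delays, accrued before protection, are each below $\sqrt N$ and sum to at most $N$. Their $\ell_p$ norm is at most $N^{(1+q)/2}$. Add the two bounds, divide by $N^q$, and apply Lemma 2. $\square$

### 7.3 Proof of Theorem 4

At the end of slot $t$, let $e_t(\ell)$ be the total density on shelf $\ell$, and let $E_t(\ell)$ be the work above it. Set $\tau=0$ before the first phase.

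For $\ell>0$, the *$\ell$-run at $t$* is the longest, possibly empty, interval $(\sigma,t]$ in which every cut is at least $\ell$. Let $S_t(\ell)$ be the set of classes that placed work above $\ell$ in this run. Nothing lies above $\ell$ after slot $\sigma$, and each slot of the run serves one unit from above $\ell$. So Lemma 1 applies to every $U\supseteq S_t(\ell)$, and
$$E_t(\ell)\le Q^*_{S_t(\ell)}(t).\tag{4}$$

**Lemma 5** *Suppose $e_t(\ell')\le y^{3/2}$ for some $0<\ell'\le\ell$. Then $S_t(\ell)\subseteq K\cup H$, where $\sum_{m\in K}b_m^{3/2}\le y^{3/2}$, and all classes of $H$ have used labels with $2^j\le y$ by slot $t$ in one common phase. If $\ell>f(t)$, this is the phase of $t$.*

*Proof* A class that places work above $\ell$ has no room left on $\ell'$, and $\ell'$ loses no work during the run. Let $K$ be the set of classes at their class limit on $\ell'$. Their limits sum to at most $e_t(\ell')$.

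Any other class of $S_t(\ell)$ was stopped by the limit of a label $j$, so $2^{3j/2}\le e_t(\ell')$. That limit was in force only if an earlier cut in the same phase was below $\ell'$. Such a cut occurred no later than slot $\sigma$, while the placement occurred after it. The phase therefore contains $\sigma$. If $\ell>f(t)$, then $\sigma$ lies in the phase of $t$. $\square$

**Lemma 6** *At all times in a phase, and for every integer $j$, the classes with label at most $j$ have total budget at most $2^{j+1}$.*

*Proof* A class that starts with label at most $j$ has $D_n\le2^j/N$. These classes have total budget at most $2^j$.

Assume inductively that the claim holds for the labels $i_m$ used in slot $t$, and put $\hat b_m=\min(b_m,2^{i_m})$. Fix a slot $v\le t$ of the phase and a number $z>0$. If $\ell>f(v)$ and $e_v(\ell)\le z$, then Lemma 5 shows that every $m\in S_v(\ell)$ has $\hat b_m^{3/2}\le z$. Apply (4) and let $\ell$ decrease to the infimum of such shelves:
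$$\int_{f(v)}^\infty e_v(\ell)\,\mathbf 1\{e_v(\ell)\le z\}\,d\ell\le\sum_mQ_m^*(v)\,\mathbf 1\{\hat b_m^{3/2}\le z\}.$$
Put $w=2^{3j/2}$, multiply by $w/z^2$, and integrate over $z\ge w$. This gives
$$\int_{f(v)}^\infty\min\{w,e_v(\ell)\}\,d\ell\le\sum_mQ_m^*(v)\min\{1,(2^j/\hat b_m)^{3/2}\}.\tag{5}$$
The left side bounds the work stamped $j$ above the floor. By the induction hypothesis,
$$\sum_mD_m\min\{1,2^{3(j-i_m)/2}\}\le\sum_{i\ge j}2^{i+1}2^{3(j-i)/2}<7\cdot2^j.$$

Sum (5) over $v$ and use $C_m^*\le\kappa D_m$. The total debt charged at label $j$ through slot $t$ is then at most $\kappa2^j\gamma_j$. Each class $n$ that has left label $j$ accounts for at least $2\kappa\gamma_jD_n$ of it. These classes therefore have total budget at most $2^{j-1}$.

A class with label at most $j$ either started at such a label or has left label $j+1$. The total budget of these classes after slot $t$ is thus at most $2^j+2^j$. $\square$

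Fix a phase and a class $n$, and write $w=b_n^{3/2}$. By Lemma 6, every label of $n$ satisfies $2^{j+1}\ge D_n$. The class therefore holds at most $J=\log_2N+3$ labels in the phase.

**Lemma 7** *Let $I$ be an interval of slots in the phase and let $\beta\ge0$. Let $u(t)>0$ be nonincreasing on $I$, and suppose that on $I$*
$$\tau(t)\ge\beta+u(t),\qquad h(t)\le wu(t),\qquad h(t)\le2Q^*_{S_t(\beta+u(t)/2)\cup\{n\}}(t).$$
*Then*
$$\sum_{t\in I}h(t)\le128\sum_{r\ge0}32^{-r}\sum_{t\in I}Q^*_{H_r}(t)+512\,\kappa N^{1/3}D_n.\tag{6}$$
*Here each $H_r$ is the set of classes that reach a label with $2^j\le16^rb_n$ in some single phase. If $\beta\ge f(t)$ on $I$, this can be taken to be the current phase.*

*Proof* Put $\ell_r(t)=\beta+2^{-r-1}u(t)$. For fixed $r$, the sets $S_t(\ell_r(t))$ increase along $I$, because $\ell_r(t)$ never rises and never exceeds the cut.

Let $r(t)$ be the least $r\ge0$ for which some shelf in $(\beta,\ell_r(t)]$ has density at most $64^rw$. It exists because densities are bounded. If $r=r(t)\ge1$, every shelf in $(\ell_r(t),\ell_{r-1}(t)]$ has density above $64^{r-1}w$. Hence
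$$E_t(\ell_r(t))\ge2^{-r-1}64^{r-1}wu(t)\ge32^rh(t)/128.$$
Using (4) for $r\ge1$ and the hypothesis for $r=0$, we obtain
$$h(t)\le128\cdot32^{-r}\,Q^*_{S_t(\ell_r(t))\cup\{n\}}(t),\qquad r=r(t).\tag{7}$$

Apply Lemma 5 with $y=16^rb_n$ at the last slot of $I$ having $r(t)=r$. By monotonicity, all the sets $S_t(\ell_r(t))$ with $r(t)=r$ lie in one set $K_r\cup H_r$, where
$$\sum_{m\in K_r}D_m^{3/2}\le(16^rD_n)^{3/2}.$$
By Hölder's inequality, $K_r\cup\{n\}$ has total budget at most $2N^{1/3}16^rD_n$. Summing (7) gives (6). $\square$

By Lemma 6, $H_r$ has total budget at most $2\cdot16^rb_n$. The first term of (6) is therefore at most $512\,\kappa\sqrt ND_n$. The same bound holds for the sum of this term over disjoint intervals that share the same sets $H_r$.

We now divide $Q_n(t)$ into four parts.

*(a) Work that arrived before the phase.* Its amount $h(t)$ is nonincreasing. On the interval where it is positive, take $\beta=0$ and $u=h/w$. The class limit implies $\tau\ge u$ and $E_t(u/2)\ge h/2$. By (4), Lemma 7 applies. This part costs at most $512\,\kappa(\sqrt N+N^{1/3})D_n$.

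*(b) Work of this phase at or below the floor.* On the interval where $f(t)>0$, take $\beta=0$ and $u=f$. The amount $h$ of this work satisfies $h\le wu$, and $\tau\ge u$. The $u(t)/2$-run contains the whole phase so far, so Lemma 1 gives the last hypothesis of Lemma 7. The bound in (a) holds again.

*(c) Work above the floor whose stamp differs from the label of $n$ at the end of the slot.* Split the phase into at most $J$ intervals on which this label is constant. On each, the amount $h$ of this work is nonincreasing. While $h>0$ the floor is a constant $\beta$, since a fall of the floor clears everything above it.

Take $u=h/w$. As in (a), we have $\tau\ge\beta+u$ and $E_t(\beta+u/2)\ge h/2$. Lemma 7 applies, with the sets $H_r$ of the current phase on every interval. The total cost is at most $512\,\kappa(\sqrt N+JN^{1/3})D_n$.

*(d) Work above the floor stamped with that label.* By the update rule, this costs less than $2\kappa\gamma_jD_n$ for each label $j$ held by $n$. Over these labels,
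$$\sum_j\gamma_j\le7J+\sum_m\frac{D_m}{b_m}\sum_{j\in\mathbb Z}\min\Big\{\frac{b_m}{2^j},\Big(\frac{2^j}{b_m}\Big)^{1/2}\Big\}\le7J+6\sqrt N.$$

Since $JN^{1/3}=O(\sqrt N)$, the four parts total $O(\sqrt N)\,\kappa D_n$ with an absolute constant. Lemma 2 completes the proof. $\square$

### 7.4 Proof of Corollary 1

We use the standard greedy tracking argument; see [1]. Simulate ShelfFit, and call the real backlog of a class minus its simulated backlog its *lag*. In a slot with work, the simulated service raises the lags by a total of one. Then serve a real job from a class with the largest lag. That lag is positive, so such a job exists, and afterwards the lags again sum to zero.

Let $\eta_k=\sum_{i=k+1}^N1/i$. We show by induction on time that any $k$ lags sum to at most $k\eta_k$ at the end of a slot. If they include the served class, their sum has not increased. Otherwise each is at most the lag of the served class just before service, so their sum is at most
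$$\frac k{k+1}\big((k+1)\eta_{k+1}+1\big)=k\eta_k.$$
Thus every lag is at most $\eta_1\le\ln N$. The divisible optimum is at most the unit-job optimum, so Theorem 4 gives the claim. $\square$

## 8 Concluding remarks

Under Poisson arrivals, feasible delay targets can be met without knowing the arrival law. Under arbitrary arrivals, the unavoidable worst-case loss is $\Theta(\sqrt N)$, both for divisible work with general budgets and for unit jobs with equal budgets. Priority orders fixed before each busy period cannot attain it.

Several questions remain. Our constants are not optimized, and the upper bounds improve on the simple bounds of Section 3 only for large $N$. We do not know whether the additive term in Corollary 1 can be removed. We have not treated general separable convex costs together with side constraints. Finally, the lower bound uses long stretches in which the arrival rate equals the service rate, so it would be useful to know how much a slightly faster server reduces the loss.
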